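\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\B}{\mathbf{B}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{clry}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Decoding Optimal Gradient Codes Online\\ Using an Inverse-Ackermann Number of Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gradient code lets a master recover the full gradient from any $n-s$ of $n$ workers. The Reed--Solomon codes of Halbawi et al.~\cite{HASH} do so at the optimal load, a fraction $(s+1)/n$ of the data per worker, and their decoding coefficients take little time and space to compute. The coefficients are known only after the last response, however, and until then the master has to store information about the earlier ones. We ask how many gradient-sized buffers this takes when each response has the size of one gradient and is seen once, in an arbitrary order. On the usual cyclic data assignment, at least $\min\{s,n-s-1\}$ buffers are needed. For all $n$ and $s$, over every infinite or sufficiently large field, we construct a code of optimal load that needs only $2\alpha(n)+O(1)$ buffers, where $\alpha$ is the inverse Ackermann function. We also prove that, at exactly optimal load, $\alpha(n)-O(1)$ buffers are necessary when $n=2s+1$, and for all but $o(n)$ values of $s$. This lower bound covers every data assignment, linear schemes over any field, and nonlinear schemes over any finite abelian group.
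\end{abstract}

\section{Introduction}
Large models are trained by spreading the gradient computation over many machines, and a synchronous iteration is then only as fast as the slowest of them. Gradient coding~\cite{Tandon} removes this dependence by replicating the data. Each of $n$ workers returns one combination of its partial gradients, and the master obtains the exact sum without waiting for the $s$ slowest workers, the \emph{stragglers}. Every data point must be processed $s+1$ times, so the smallest possible load per worker is a fraction $(s+1)/n$ of the data.

Halbawi, Azizan-Ruhi, Salehi and Hassibi~\cite{HASH} argued that decoding must be counted as part of the cost, and that it should be done online, in little time and little space. Their Reed--Solomon scheme has optimal load, and its decoding coefficients are computed from a table of $n-1$ scalars. This leaves a much larger use of space. The coefficients depend on the whole set of $f=n-s$ responding workers, so the master stores the responses until the last one is in. Each response is as large as the model.

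When $s+1$ divides $n$, the fractional repetition scheme of~\cite{Tandon} avoids this storage: the master adds one response from each group of workers into a single accumulator. For other parameters, forcing that scheme can nearly double the load. For instance, if the master must decode from any majority of an odd number of workers, repetition gives every worker the entire dataset, while coding gives each about half of it. Does the saving in load have to be paid for in memory?

We show that it does, but only barely. For almost all parameters, the number of gradient-sized buffers needed at optimal load is $\Theta(\alpha(n))$, where $\alpha$ is the inverse Ackermann function. Our codes replace the Vandermonde matrix of~\cite{HASH} by a hyperplane arrangement of very small dimension. The lower bound shows that a small memory forces the load $(s+1)/n$ to lie extremely close to a fraction with a bounded denominator.

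\subsection{Related Work}
Tandon et al.~\cite{Tandon} proved the load bound and gave the fractional repetition and cyclic schemes. For general $n$ and $s$, the decoding vector takes $O(f^2)$ operations in~\cite{HASH} and $O(s\log^2 s+n\log n)$ in the work of Raviv et al.~\cite{Raviv}. Both decoders then combine $f$ responses. The binary schemes of Charalambides et al.~\cite{CMH} and Ou-azzou et al.~\cite{OKB} decode by summation, and~\cite{CMH} also considers streaming decoding, but their loads are unbalanced when $s+1$ does not divide $n$. Other work shortens the responses at the price of more replication~\cite{YeAbbe,JM}. We know of no earlier lower bound on the master's memory in the straggler model.

Several of our tools have precedents. Describing a code by affine functions is the span program point of view~\cite{KW}. The first level of our recursion is the greedy Egyptian fraction algorithm. The lower bound resembles Sierpi\'nski's results on gaps among sums of boundedly many unit fractions (see~\cite{Nathanson}) and the restrictions on fractional covering numbers in~\cite{CFGG}. Its proof uses $\varepsilon$-nets~\cite{HW}, a refinement process like that of the strong regularity lemma~\cite{AFKS}, and a standard estimate for decreasing sequences of controlled growth (see~\cite{FFSS}). Triangular submatrices are a classical obstruction to low rank (see~\cite{DG}), and the minimum rank of regular $0/1$ matrices was studied in~\cite{BMR}.

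\subsection{Statement of Contributions}
All results concern exact recovery at optimal load, with one gradient-sized response per worker.
\begin{enumerate}
\item For all $n$ and $s$, over every infinite or sufficiently large field, we construct a code whose online decoder uses $2\alpha(n)+O(1)$ buffers. It spends $O(\alpha(n)^2)$ scalar operations per response and combines only $n/(s+1)+O(\alpha(n))$ responses.
\item We prove that $\alpha(n)-O(1)$ buffers are necessary for $n=2s+1$ and for all but $o(n)$ values of $s$, whatever the assignment. This holds for linear schemes over any field and for arbitrary schemes over finite abelian groups.
\item In the same models, we prove that the cyclic assignment needs $\min\{s,f-1\}$ buffers. So the improvement requires a new assignment as well as a new decoder.
\end{enumerate}

Section~\ref{sec:prelim} sets up the model and states the theorems. Sections~\ref{sec:construction} and~\ref{sec:decoding} give the code and its decoder, and Section~\ref{sec:lower} gives the lower bounds. The longer proofs are in the appendix.

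\section{Preliminaries}\label{sec:prelim}
\subsection{Problem Setup}
The data is divided into $k$ equal chunks, with partial gradients $g_1,\dots,g_k$ in an abelian group $\GG$. Each of the $n$ workers holds $w$ chunks. Worker $i$ returns $c_i\in\GG$, a function of the partial gradients of the chunks it holds. For every $g\in\GG^k$, the master must obtain $\sum_j g_j$ from any $f=n-s$ responses. We allow two models.
\begin{itemize}
\item In the \emph{linear model}, $\GG=\FF^p$ for a field $\FF$ and $p\ge1$. All encoding and decoding maps are $\FF$-linear, and they may mix the $p$ coordinates.
\item In the \emph{finite model}, $\GG$ is any nontrivial finite abelian group and all maps are arbitrary.
\end{itemize}
Put $d=s+1$. Every chunk needs at least $d$ holders, since otherwise all of its holders could straggle. Hence $w/k\ge d/n$. A scheme has \emph{optimal load} if $w/k=d/n$, and then every chunk has exactly $d$ holders.

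\begin{defn}[Online Decoder]
An online decoder with $L$ buffers keeps a state in $\GG^L$, initially zero. On each of the first $f-1$ arrivals it replaces the state by a function of the state and the new response. On the $f$-th arrival it outputs a function of the state and that response. These functions may depend arbitrarily on the ordered list of workers that have responded so far, including the current one. The output must be $\sum_j g_j$ for every input and every order of arrival.
\end{defn}
Thus we count the gradient data kept between arrivals. Bookkeeping about the identities of the workers is free, although our decoder needs very little of it.

\subsection{Memory Trade-offs}
Write $F^{(x)}$ for the $x$-fold iterate of $F$. For positive integers $q$ and $x$, define
\[
A_1(x)=2x,\qquad A_{q+1}(x)=A_q^{(x)}(1),\qquad \alpha(n)=\min\{q\ge1: A_q(3)\ge n\}.
\]
Then $A_2(x)=2^x$, and $A_3(x)$ is a tower of $x$ twos. We have $\alpha(n)\le5$ for every $n\le A_3(65536)$. The value $A_q(x)$ is nondecreasing in both arguments, and
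\begin{equation}\label{eq:ack}
A_{q+1}(x+1)=A_q(A_{q+1}(x)),\qquad A_q(x+1)\le A_{q+1}(x)\quad\text{for }x\ge3.
\end{equation}
The inequality follows from the identity and $A_{q+1}(x-1)\ge2^{x-1}\ge x+1$.

\begin{thm}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $0\le s<n$ and $L=2\alpha(n)+C$, and let $\FF$ be infinite or have more than $(n+1)^L$ elements. There is an encoding matrix $\B\in\FF^{n\times n}$, with exactly $s+1$ nonzero entries in every row, such that the scheme $c_i=\sum_j\B_{i,j}g_j$ tolerates $s$ stragglers and has an online decoder with $L$ buffers. The decoder performs $O(\alpha(n)^2)$ scalar operations per arrival, apart from forming one linear combination of at most $n/(s+1)+L$ responses.
\end{thm}

\begin{thm}\label{thm:lower}
There is an absolute constant $C'$ such that every scheme of optimal load, with any $k$ and in either model, needs at least $\alpha(n)-C'$ buffers in the following cases:
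\begin{enumerate}
\item[(a)] when $n=2s+1$;
\item[(b)] for all but at most $\varepsilon n$ values of $s\in\{0,\dots,n-1\}$, for every $\varepsilon>0$ and $n\ge n_0(\varepsilon)$.
\end{enumerate}
\end{thm}

\begin{rem}
Theorem~\ref{thm:upper} uses $k=n$. It extends to all $(n,k,w)$ with $k\mid nw$: reduce $w/k$ to lowest terms, take the resulting code, and repeat its rows and columns. If $k\nmid nw$, one can divide the data into $n$ chunks instead. This tolerates the same $\lfloor nw/k\rfloor-1$ stragglers as~\cite{HASH}, at no greater load.
\end{rem}

\section{Code Construction}\label{sec:construction}
We work over an infinite field $\FF$. Finite fields are treated at the end of Appendix~\ref{app:general}.

\subsection{Balanced Arrangements}
Workers will be affine functions and chunks will be points. A worker holds the chunks at which it does not vanish.

\begin{defn}[Balanced Arrangement]
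Let $0\le r\le n$. An $(n,r)$-arrangement of dimension $D$ consists of affine functions $h_1,\dots,h_n$ on $\FF^D$ and points $x_1,\dots,x_n\in\FF^D$, with repetitions allowed, such that
\begin{enumerate}
\item[(A1)] each $h_i$ vanishes at exactly $r$ of the points $x_j$;
\item[(A2)] at every point of $\FF^D$, at most $r$ of the functions vanish.
\end{enumerate}
The least dimension of an $(n,r)$-arrangement is denoted by $\Delta(n,r)$.
\end{defn}

Constant functions give $\Delta(n,0)=\Delta(n,n)=0$. The Reed--Solomon scheme of~\cite{HASH} is also an example. Take distinct nonzero $\gamma_1,\dots,\gamma_n$, identify $\FF^r$ with the polynomials of degree at most $r$ and constant term $1$, and let $h_i$ be evaluation at $\gamma_i$. Let $x_j$ be the polynomial with roots $\gamma_{j+1},\dots,\gamma_{j+r}$, with indices taken modulo $n$. This gives
\begin{equation}\label{eq:rs}
\Delta(n,r)\le r.
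\end{equation}
The dimension will determine the master's memory, so our aim is to reduce it.

\subsection{Combining Arrangements}
We use two operations. The first takes a cone over an arrangement. The second places several arrangements in parallel hyperplanes and extends their functions generically.

\begin{prop}\label{prop:rules}
Let $r\ge1$, $0\le\rho\le r$ and $n_1,\dots,n_m\ge r$. Then
\[
\Delta(2r-\rho,r)\le1+\Delta(r,\rho),\qquad \Delta(n_1+\dots+n_m,r)\le1+\max_a\Delta(n_a,r).
\]
\end{prop}

The second bound does not depend on $m$, and this is the source of the saving. Apply it to $t\ge1$ cones and $M-2t\ge0$ copies of the trivial $(r,r)$-arrangement. For $0\le\rho_a\le r$ we get
\begin{equation}\label{eq:rec}
\Delta\bigl(Mr-\rho_1-\dots-\rho_t,\ r\bigr)\le2+\max_a\Delta(r,\rho_a)\qquad(2t\le M).
\end{equation}
For example, $80=3\cdot27-1$, so $\Delta(80,27)\le2+\Delta(27,1)\le3$. The bound~\eqref{eq:rs} gives only $27$.

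\subsection{Reaching Every Load}
To use~\eqref{eq:rec} without any divisibility assumption, we follow pairs $(n,r)$ that lie slightly above a fixed ratio.

\begin{defn}[Good Ratio]
A number $\theta\in[0,\frac12]$ is $D$-good if $\Delta(n,r)\le D$ whenever $0\le r\le n$ and $1\le r-\theta n\le2$.
\end{defn}

\begin{lem}\label{lem:closure}
The numbers $0,\frac12,\frac13,\frac14,\dots$ are $14$-good. If $D\ge14$ and $M\ge4$ are integers, $m=\lfloor M/4\rfloor$, and $\theta_1,\dots,\theta_m$ are $D$-good, then $1/(M-\theta_1-\dots-\theta_m)$ is $(D+2)$-good.
\end{lem}

So a ratio near $1/M$ can be approximated with about $M/4$ correction terms, all for the price of two dimensions. If the terms are chosen greedily, the accuracy of one level is iterated about $M/4$ times at the next. This is Ackermann's recursion.

\begin{lem}\label{lem:dense}
For all integers $q,x\ge1$ and every real $0\le y\le\frac1{16x}$, there is a $(2q+12)$-good $\theta$ with $0\le y-\theta\le\frac1{16A_q(x)}$.
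\end{lem}

\begin{prop}\label{prop:dim}
We have $\Delta(n,r)\le2\alpha(n)+12$ for $r\le n/48$, and $\Delta(n,r)\le2\alpha(n)+O(1)$ for $r\le n/2$.
\end{prop}

For the first claim we may assume $r\ge1$. Apply Lemma~\ref{lem:dense} with $y=(r-1)/n$, $x=3$ and $q=\alpha(n)$. The resulting $\theta$ satisfies $1\le r-\theta n\le2$, as required. The second claim is reduced to the first in Appendix~\ref{app:general}.

\subsection{Building the Encoding Matrix from an Arrangement}
Write $n=\ell d+n'$ with $d\le n'<2d$, and put $r=n'-d<n'/2$. Form $\ell$ \emph{groups}, each with $d$ workers and $d$ chunks of its own. Every worker in a group returns the sum of the group's partial gradients. The remaining $n'$ workers and $n'$ chunks form the \emph{core}. Take an $(n',r)$-arrangement of dimension $D\le2\alpha(n)+O(1)$, and on the core set
\[
\B_{i,j}=h_i(x_j).
\]
The matrix $\B$ is block diagonal. By (A1), each of its rows has exactly $d$ nonzero entries.

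\section{Efficient Online Decoding}\label{sec:decoding}
With at most $d-1$ stragglers, every group has a responding worker, and at least $r+1$ core workers respond. By (A2), the functions of those core workers have no common zero. An inconsistent linear system has a linear combination that reads $1=0$, so $\sum_i a_ih_i=1$ for suitable coefficients $a_i$ on these workers. Any such identity gives
\[
\sum_i a_ic_i=\sum_{j\in\text{core}}\Bigl(\sum_i a_ih_i(x_j)\Bigr)g_j=\sum_{j\in\text{core}}g_j .
\]
A response whose function is spanned by those already stored can therefore be discarded on arrival. This leads to Algorithm~\ref{alg:dec}.

\begin{algorithm}[H]
\caption{\textsc{OnlineDecoder}}\label{alg:dec}
\begin{algorithmic}
\Require Responses $(i,c_i)$ of $f$ workers, in any order
\Ensure $\sum_j g_j$
\State $S\gets0$, \ $I\gets\emptyset$
\For{each arriving $(i,c_i)$}
  \If{$i$ is the first worker of its group to respond}
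    \State $S\gets S+c_i$
  \ElsIf{$i$ is in the core, the core is unfinished, and $h_i\notin\operatorname{span}\{h_l:l\in I\}$}
    \State $I\gets I\cup\{i\}$; store $c_i$
    \If{$\sum_{l\in I}a_lh_l=1$ has a solution}
      \State $S\gets S+\sum_{l\in I}a_lc_l$; release the stored responses; mark the core finished
    \EndIf
  \EndIf
\EndFor
\State \Return $S$
\end{algorithmic}
\end{algorithm}

Affine functions on $\FF^D$ form a space of dimension $D+1$. While the core is unfinished, the stored functions are independent and do not span $1$. So at most $D$ responses are stored between arrivals, and with $S$ the decoder uses $D+1$ buffers. Incremental Gaussian elimination takes $O((D+1)^2)$ scalar operations per arrival. The bookkeeping consists of $O((D+1)^2)$ scalars and one bit per group, and the output involves at most $\ell+D+1$ responses. Given Proposition~\ref{prop:dim}, this proves Theorem~\ref{thm:upper}.

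\section{Analysis of the Required Memory}\label{sec:lower}
\subsection{Staircases}
The lower bound rests on a property of the data assignment alone.

\begin{defn}[Staircase]
A staircase of length $t$ consists of workers $i_1,\dots,i_t$ and chunks $j_1,\dots,j_t$ such that $i_l$ holds $j_l$ and none of $j_1,\dots,j_{l-1}$. It is \emph{anchored} if some chunk is held by all $t$ workers.
\end{defn}

\begin{lem}\label{lem:stair}
In either model, if a scheme of optimal load has an online decoder with $L$ buffers, then every anchored staircase has length at most $L+1$.
\end{lem}
\begin{proof}
Fix a chunk $j$. Exactly $f-1$ workers do not hold it. Let them arrive first, in a fixed order, and let $\sigma(g)\in\GG^L$ be the resulting state. It does not depend on $g_j$. Any holder $i$ of $j$ may arrive next, so there is a map $\psi_i$ with $\psi_i(\sigma(g),c_i(g))=\sum_l g_l$.

Fix all partial gradients other than $g_j$. The sum is a bijective function of $g_j$, so $g_j\mapsto c_i(g)$ is injective. It is a map from a finite set to itself or an affine map of $\FF^p$, so it is bijective. Hence $\psi_i(\sigma(g),\cdot)$ is injective. It follows that the pair $(\sigma(g),\sum_l g_l)$ determines $c_i(g)$ for \emph{every} holder $i$ of $j$. Since $j$ was arbitrary, we have also shown that each response is injective in each partial gradient that its worker holds.

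Now take a staircase anchored at $j$, and set all partial gradients other than $g_{j_1},\dots,g_{j_t}$ to zero. From $c_{i_t}$ we obtain $g_{j_t}$, then from $c_{i_{t-1}}$ we obtain $g_{j_{t-1}}$, and so on. Thus $g\mapsto(\sigma(g),\sum_l g_l)$ is an injection from $\GG^t$ to $\GG^{L+1}$. Comparing cardinalities or dimensions gives $t\le L+1$.
\end{proof}

In the \emph{cyclic assignment}, $k=n$ and worker $i$ holds chunks $i,\dots,i+s$ modulo $n$. Up to relabeling, this is the assignment of the cyclic schemes in~\cite{Tandon,Raviv}, and that of~\cite{HASH} when $k=n$ and $\gcd(n,d)=1$. Taking $i_l=j_l=l$ for $l\le\min\{d,f\}$ gives a staircase anchored at chunk $d$.

\begin{clry}\label{cor:cyclic}
In either model, every scheme that tolerates $s$ stragglers on the cyclic assignment needs at least $\min\{s,f-1\}$ buffers.
\end{clry}

For $n=80$ and $f=28$ this is $27$ buffers. With the arrangement given after~\eqref{eq:rec}, Algorithm~\ref{alg:dec} uses at most $4$ at the same load.

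\subsection{Loads That Allow a Small Memory}
Long staircases can be avoided only at very special loads.

\begin{prop}\label{prop:structure}
There is an absolute integer constant $C_1\ge1$ with the following property. Suppose that each of $n$ workers holds $w$ chunks, each chunk has $d\ge1$ holders, and every anchored staircase has length at most $H$. Then for every integer $K\ge\max\{3,n/d\}$ there are integers $1\le a\le b\le A_{H+C_1}(K)$ with
\[
0\le\frac ab-\frac dn\le\frac1{Kb^3}.
\]
\end{prop}

The proof covers the workers by a bounded number of sets, each consisting of workers that hold nearly the same data. The load is then nearly the value of a small linear program, which is a fraction with a bounded denominator. Most loads are not so close to such a fraction, and Theorem~\ref{thm:lower} follows (Appendix~\ref{app:lower}).

The same methods answer a question about matrices up to an additive constant.

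\begin{clry}\label{cor:rank}
Let $n=2d-1$. The least rank of a real $n\times n$ matrix with exactly $d$ nonzero entries in every row and column is $\alpha(n)\pm O(1)$.
\end{clry}

\section{Conclusion}
For almost all numbers of stragglers, and over sufficiently large fields, online decoding at optimal load needs between $\alpha(n)-O(1)$ and $2\alpha(n)+O(1)$ buffers. The leading constant remains open. The lower bound applies to exactly optimal load and gradient-sized responses, and we make no claim when either condition is relaxed. We have not optimized the additive constants, which exceed $\alpha(n)$ at any practical size, or studied the construction time and numerical conditioning of the codes.

\appendix
\section{Appendix}
\subsection{Correctness of the Combination Rules}
A \emph{flat} is a nonempty affine subspace. Let each of $Z_1,\dots,Z_n\subseteq\FF^D$ be a flat or empty. We use the condition
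\begin{equation}\label{eq:flat}
\#\{i:\Psi\subseteq Z_i\}+\dim\Psi\le r\qquad\text{for every flat }\Psi\subseteq\FF^D .
\end{equation}

\begin{lem}\label{lem:flat}
(a) In an $(n,r)$-arrangement of least dimension, there is no direction along which all the $h_i$ are constant, and the zero sets of the $h_i$ satisfy~\eqref{eq:flat}.

(b) If $Z_1,\dots,Z_n$ satisfy~\eqref{eq:flat} and each contains at least $r$ of the points $x_1,\dots,x_n\in\FF^D$, then $\Delta(n,r)\le D$.
\end{lem}
\begin{proof}
(a) Taking the quotient by such a direction would lower the dimension. So on any flat $\Psi$ of positive dimension, some $h_i$ is nonconstant. Its zero set in $\Psi$ has dimension $\dim\Psi-1$, and at least one more function vanishes on it than on $\Psi$. Now~\eqref{eq:flat} follows by induction on $\dim\Psi$, starting from (A2).

(b) We replace each $Z_i$ in turn by the zero set of an affine function $h_i$ that vanishes on $Z_i$, while preserving~\eqref{eq:flat}. Call $\Psi$ \emph{saturated} if equality holds in~\eqref{eq:flat}. A saturated flat equals the intersection of the current sets $Z_l$ that contain it, since otherwise that intersection would violate~\eqref{eq:flat}. At most $D$ of these sets suffice to cut it out, so there are at most $(n+1)^D$ saturated flats.

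For each saturated $\Psi\not\subseteq Z_i$, pick a point of $\Psi\setminus Z_i$. Evaluation at this point is a nonzero linear functional on the space of affine functions that vanish on $Z_i$. Since $|\FF|>(n+1)^D$, some $h_i$ in that space is nonzero at all the chosen points. Replacing $Z_i$ by its zero set raises the count in~\eqref{eq:flat} by at most one, and only for unsaturated flats. So~\eqref{eq:flat} is preserved.

At the end,~\eqref{eq:flat} for points is (A2). Hence there are at most $nr$ pairs with $h_i(x_j)=0$. Each $i$ accounts for at least $r$ of them, which gives (A1).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rules}]
Take an $(r,\rho)$-arrangement in $\FF^D$. Homogenize its functions to linear forms $\hat h_i(x,z)$ on $\FF^{D+1}$ with $\hat h_i(x,1)=h_i(x)$, and add $r-\rho$ copies of the function $z-1$. As points take the $(x_j,1)$ and $r-\rho$ copies of the origin. Every function vanishes at exactly $r$ of these points. At a point with $z=1$, at most $\rho+(r-\rho)$ functions vanish. Elsewhere only the $r$ forms $\hat h_i$ can vanish. This proves the first bound.

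For the second, let $E=1+\max_a\Delta(n_a,r)$. By~\eqref{eq:rs} we may assume $E\le r$. Place arrangements of least dimension on flats $\Phi_1,\dots,\Phi_m$ that lie in distinct parallel hyperplanes of $\FF^E$. For a function of the $a$-th arrangement, let $Z_i\subseteq\Phi_a$ be its zero set. A flat inside some $\Phi_a$ satisfies~\eqref{eq:flat} by Lemma~\ref{lem:flat}(a). Any other flat lies in no $Z_i$ and has dimension at most $E\le r$. Now apply Lemma~\ref{lem:flat}(b) to the points of all $m$ arrangements.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:closure} and~\ref{lem:dense}}
\begin{proof}[Proof of Lemma~\ref{lem:closure}]
By~\eqref{eq:rs}, we only need to consider pairs with $r>14$. There are none for $\theta=0$. For $\theta=1/M$, the integer $Mr-n$ lies in $[M,2M]$. It is a sum of $\lfloor M/2\rfloor\ge M/3$ integers from $[0,6]$, so~\eqref{eq:rec} and~\eqref{eq:rs} give $\Delta(n,r)\le8$.

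For the second claim, let $\Lambda=M-\sum_a\theta_a$. Then $\Lambda\ge2m\ge2$. Suppose that $1\le r-n/\Lambda\le2$, and put $\rho_a=\lceil\theta_ar\rceil+1\le r$ for $a\le m$. We have $1\le\rho_a-\theta_ar\le2$, and hence $\Delta(r,\rho_a)\le D$. The integer
\[
e=Mr-\sum_{a\le m}\rho_a-n=(\Lambda r-n)-\sum_{a\le m}(\rho_a-\theta_ar)
\]
satisfies $0\le\Lambda-2m\le e\le2M\le14m$. Write $e=\rho_{m+1}+\dots+\rho_{2m}$ with integer parts in $[0,14]$. By~\eqref{eq:rs}, these parts have $\Delta(r,\rho_a)\le14\le D$. Since $4m\le M$, we can apply~\eqref{eq:rec} with $t=2m$, and we obtain $\Delta(n,r)\le D+2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
For $y=0$ take $\theta=0$. For $0<y<1$, the $14$-good number $\theta=1/\lceil1/y\rceil$ satisfies $0\le y-\theta\le y^2$. This settles $q=1$.

Assume the claim for $q$, and let $0<y\le1/(16x)$. Put $M=\lceil1/y\rceil$ and $z=M-1/y\in[0,1)$. We subtract $m=\lfloor M/4\rfloor\ge4x\ge x+3$ numbers from $z$, all $(2q+12)$-good, keeping the remainder nonnegative.

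The first is $0$ or $\frac12$, and leaves at most $\frac12$. By the first paragraph, two more leave at most $\frac1{16}$. By the induction hypothesis, one further term turns a remainder of at most $1/(16u)$ into one of at most $1/(16A_q(u))$. So $x$ further terms leave a remainder
\[
0\le\eta\le\frac1{16A_q^{(x)}(1)}=\frac1{16A_{q+1}(x)}.
\]
Take all other terms to be $0$. By Lemma~\ref{lem:closure}, the number $\theta=1/(M-z+\eta)=1/(1/y+\eta)$ is $(2q+14)$-good. Finally, $0\le y-\theta\le y^2\eta\le\eta$.
\end{proof}

\subsection{General Construction}\label{app:general}
We now prove the second claim of Proposition~\ref{prop:dim}. We assemble at most five arrangements. One has ratio below $1/48$, and the others have bounded dimension.

\begin{lem}\label{lem:rational}
Fix a rational $\theta\in[0,1)$ and $c\ge0$. Then $\Delta(n,r)$ is bounded over all $0\le r\le n$ with $0\le r-\theta n\le c$.
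\end{lem}
\begin{proof}
We use induction on the denominator of $\theta$. For $\theta=0$ use~\eqref{eq:rs}. Otherwise put $M=\lceil1/\theta\rceil\ge2$, $\theta'=M-1/\theta\in[0,1)$ and $\rho=Mr-n$. Then $\theta'$ has a smaller denominator, and $\rho-\theta'r=(r-\theta n)/\theta\in[0,c/\theta]$. For large $r$ we have $0\le\rho\le r$, so~\eqref{eq:rec} gives $\Delta(n,r)\le2+\Delta(r,\rho)$, which is bounded. Bounded $r$ is covered by~\eqref{eq:rs}.
\end{proof}

\begin{lem}\label{lem:graph}
Let $\sim$ be the adjacency relation of a simple graph on $\{1,\dots,m\}$. Suppose that $n=\sum_an_a$, and that $0\le r_a<n_a$ and $r_a+\sum_{b\sim a}n_b=r$ for every $a$. Put $E=\sum_a(\Delta(n_a,r_a)+1)-1$. If $E\le\min_ar_a$, then $\Delta(n,r)\le E$.
\end{lem}
\begin{proof}
Take an $(n_a,r_a)$-arrangement of least dimension, and call its functions and points class $a$. Homogenize the functions to forms $\hat h_i$ on $V_a=\FF^{\Delta(n_a,r_a)+1}$, whose last coordinate we denote by $z_a$. By Lemma~\ref{lem:flat}(a) and $r_a<n_a$, these forms have no common zero other than $0$.

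We work in the $E$-dimensional affine space $\{v\in\bigoplus_aV_a:\sum_az_a=1\}$. A point $x_j$ of class $a$ becomes $(x_j,1)\in V_a$. For a function $i$ of class $a$, let $Z_i$ be the subset of this affine space given by
\[
\hat h_i(v_a)=0,\qquad v_b=0\ \text{ for all }b\ne a\text{ with }b\not\sim a.
\]
It contains $r_a+\sum_{b\sim a}n_b=r$ of the points. By Lemma~\ref{lem:flat}(b), it remains to check~\eqref{eq:flat}.

Let $\Psi$ be a flat, and let $U_a$ be the projection of its linear span to $V_a$. Then $\dim\Psi+1\le\sum_a\dim U_a$. Choose $b$ such that $z_b$ is not identically zero on $U_b$. Only sets $Z_i$ of class $b$ or of an adjacent class can contain $\Psi$.

Suppose that $U_a\ne0$ for some $a\neq b$ not adjacent to $b$. Then class $b$ contributes nothing, and the count is at most $r-r_b\le r-E\le r-\dim\Psi$.

Otherwise, class $b$ contributes at most $r_b-(\dim U_b-1)$, by Lemma~\ref{lem:flat}(a) applied to $U_b\cap\{z_b=1\}$. A class $a\sim b$ contributes at most $n_a-\dim U_a$, since its forms have no common zero other than $0$. The count is therefore at most $r+1-\sum_a\dim U_a\le r-\dim\Psi$.
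\end{proof}

\begin{proof}[Proof of the second claim of Proposition~\ref{prop:dim}]
By compactness and~\eqref{eq:rs}, it suffices to prove the following for each $y\in[\frac1{48},\frac12]$: there is a constant $C_y$ such that $\Delta(n,r)\le2\alpha(n)+C_y$ whenever $n$ is large enough and $r/n$ is close enough to $y$.

We first find a graph of maximum degree at most two, and positive weights $u_a$ with sum $1$, such that the numbers $\theta_a=(y-\sum_{b\sim a}u_b)/u_a$ lie in $(0,1)$ and $\theta_1<\frac1{48}$. We also require the square linear system
\begin{equation}\label{eq:system}
\theta_au_a+\sum_{b\sim a}u_b=y\quad(a\ge2),\qquad\sum_au_a=1
\end{equation}
in the unknowns $u_a$ to be nonsingular.

\emph{Case $y<\frac12$.} Take three vertices and the single edge $\{1,2\}$. For $0<\epsilon<\min\{y,1-2y\}$, put $u=(\epsilon,\ y-0.01\epsilon,\ 1-y-0.99\epsilon)$. Then $\theta_1=0.01$, and both $\theta_2=(y-\epsilon)/u_2$ and $\theta_3=y/u_3$ lie in $(0,1)$. The homogeneous system gives $u_3=0$ and $u_1+\theta_2u_2=u_1+u_2=0$, so it has only the zero solution.

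\emph{Case $y=\frac12$.} Take the cycle $1,2,3,4,5$ and $u=(200,249,151,151,249)/1000$. Then $\theta_1=0.01$, $\theta_2=\theta_5=\frac{149}{249}$ and $\theta_3=\theta_4=\frac{100}{151}$. The homogeneous system implies
\[
\theta_2(u_2-u_5)+(u_3-u_4)=0,\qquad(u_2-u_5)-(1-\theta_3)(u_3-u_4)=0,
\]
so $u_2=u_5$ and $u_3=u_4$. It follows that $u_2=-(1+\theta_3)u_3$ and $u_1=(\theta_2(1+\theta_3)-1)u_3$. Then $0=\sum_au_a=(\theta_2(1+\theta_3)-1-2\theta_3)u_3$. The coefficient is negative, so $u=0$.

In both cases, move the $\theta_a$ with $a\ge2$ to nearby rationals, solve~\eqref{eq:system} again, and recompute $\theta_1$. By continuity, all the required properties persist.

Given $(n,r)$, solve~\eqref{eq:system} with $(r-3)/n$ in place of $y$. Multiply the solution by $n$, and round it to integers $n_a$ with sum $n$, each with error less than $1$. Put $r_a=r-\sum_{b\sim a}n_b$. The degree bound gives
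\[
0\le r_a-\theta_an_a\le6\qquad(a\ge2).
\]
As $n\to\infty$ and $r/n\to y$, we have $n_a/n\to u_a$ and $r_a/n_a\to\theta_a$ for every $a$. So eventually $r_a<n_a$ and $r_a=\Omega_y(n)$ for every $a$, and $r_1\le n_1/48$. The first claim of the proposition gives $\Delta(n_1,r_1)\le2\alpha(n)+12$, and Lemma~\ref{lem:rational} bounds the other dimensions. Thus $E\le2\alpha(n)+C_y\le\min_ar_a$ for large $n$, and Lemma~\ref{lem:graph} completes the proof.
\end{proof}

\paragraph{Finite fields.} The size of $\FF$ was used only to choose at most $n$ distinct nonzero elements and in Lemma~\ref{lem:flat}(b). That lemma was always applied to at most $n$ sets, in a dimension no larger than the final bound. So $|\FF|>(n+1)^L$ suffices, as stated in Theorem~\ref{thm:upper}.

\subsection{Proof of Proposition~\ref{prop:structure}}
Note that $w/k=d/n\ge1/K$ and $H\ge1$. For a nonempty set $W$ of workers, let $U(W)$ be the set of chunks held by some member of $W$. Define the \emph{excess} of $W$ as
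\[
\delta(W)=\frac{|U(W)|}{k}-\frac dn\ge0.
\]
Every member of $W$ lacks exactly $\delta(W)k$ chunks of $U(W)$. The \emph{height} of $W$ is the greatest length of a staircase with workers in $W$. Put $K'=(H+1)K$.

\paragraph{Step 1: bounds on the height.} In a staircase of length $t$, some chunk is held by at least $tw/k\ge t/K$ of the workers. These workers form an anchored staircase. So every set has height at most $HK\le K'$.

If $\delta(W)<1/K'$, then any $H+1$ members of $W$ together lack fewer than $k/K\le|U(W)|$ chunks of $U(W)$, and so they hold a common chunk. In this case $W$ has height at most $H$.

\paragraph{Step 2: splitting a set.} We use a weak form of the $\varepsilon$-net theorem~\cite{HW}. There is an absolute integer $C_0\ge1$ such that, if a family of subsets of a $k$-element set has VC dimension at most $t$, where $t\ge1$, and each member has at least $\delta k>0$ elements, then some set of at most $(C_0t/\delta)^2$ elements meets every member.

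We claim that \emph{a set $W$ of height at most $t$ and excess $\delta>0$ is a union of at most $(C_0t/\delta)^2$ nonempty sets, each of smaller height than $W$.}

For $i\in W$, let $P_i$ be the set of chunks of $U(W)$ that $i$ lacks. If this family shatters $\{j_1,\dots,j_v\}$, choose $i_l$ so that the trace of $P_{i_l}$ is $\{j_1,\dots,j_{l-1}\}$. This gives a staircase, so the VC dimension is at most $t$. Hence some $J\subseteq U(W)$ of the stated size meets every $P_i$. The sets $W_j=\{i\in W:j\in P_i\}$, for $j\in J$, cover $W$. A staircase in $W_j$ extends to a longer one in $W$, by placing the chunk $j$ and one of its holders in $W$ first. Discarding the empty sets $W_j$ proves the claim.

\paragraph{Step 3: from a cover to a fraction.} Suppose that $W_1,\dots,W_m$ cover the workers and have excess at most $\eta$. Let
\[
\lambda=\min_\mu\max_{l\le m}\mu(U(W_l))\le1,
\]
where $\mu$ ranges over probability distributions on the chunks. The uniform distribution gives $\lambda\le d/n+\eta$. Every chunk has $d$ holders, so for any $\mu$ the average worker holds mass exactly $d/n$. Hence $\lambda\ge d/n$.

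With slack variables, $\lambda$ is the value of a linear program in nonnegative variables with $m+1$ independent equations, whose coefficients and right-hand sides lie in $\{0,\pm1\}$. Cramer's rule at a basic optimal solution gives $\lambda=a/b$ with $1\le a\le b\le(m+1)!$.

\paragraph{Step 4: refining the cover.} Start with the set of all workers, and split every set of excess at least $1/K'$ until none is left. The resulting tree has depth at most $K'$ and branching at most $(C_0K'^2)^2$. We obtain a cover by at most
\[
x_0=(C_0K'^2)^{2K'}
\]
sets. By Step 1, each has height at most $H$.

Put $x_{t+1}=A_3(x_t)$ and $\eta_t=1/\bigl(x_t((x_t+1)!)^3\bigr)$. At time $t=0,1,\dots$ we have a cover by at most $x_t$ sets of height at most $H$. If all have excess at most $\eta_t$, we stop. Otherwise we split one set of larger excess. Since $x_t\ge\max\{C_0,H,6\}$, the new cover has at most
\[
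x_t+(C_0H/\eta_t)^2\le x_t+x_t^6((x_t+1)!)^6\le A_3(x_t)=x_{t+1}
\]
sets. Record the numbers of sets of heights $H,H-1,\dots,1$ as a vector. This vector strictly decreases in lexicographic order, so the process stops at some time $T$. Step 3 then gives a fraction with
\[
b\le(x_T+1)!\le x_{T+1},\qquad0\le\frac ab-\frac dn\le\eta_T\le\frac1{Kb^3}.
\]

\paragraph{Step 5: bounding the denominator.} We prove the following by induction on $H\ge0$. Let $x\ge2$, and consider a lexicographically strictly decreasing sequence of $N$ vectors in $\mathbb{Z}_{\ge0}^H$, numbered from $0$, in which vector $t$ has entries at most $A_3^{(t)}(x)$. Then
\begin{equation}\label{eq:length}
3A_3^{(N)}(x)\le A_{H+3}(3x).
\end{equation}
For $H=0$ we have $N\le1$, and $3A_3(x)\le A_3(3x)$. For $H\ge1$, the sequence splits into at most $x+1$ runs on which the first coordinate is constant. Apply the induction hypothesis to each run in turn, with the first coordinate deleted. Since $3x\le2^{2x-1}\le A_{H+2}^{(2x-1)}(1)$, we get
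\[
3A_3^{(N)}(x)\le A_{H+2}^{(x+1)}(3x)\le A_{H+2}^{(3x)}(1)=A_{H+3}(3x).
\]
This proves~\eqref{eq:length}. Taking $N=T+1$ and $x=x_0$ gives $b\le A_{H+3}(3x_0)$.

For a large enough absolute integer $c\ge4$, the definition of $x_0$ and~\eqref{eq:ack} give $3x_0\le A_3(K+H+c-3)\le A_{H+c}(K)$. Therefore
\[
b\le A_{H+c-1}(A_{H+c}(K))=A_{H+c}(K+1)\le A_{H+c+1}(K),
\]
and we may take $C_1=c+1$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Suppose that a scheme of optimal load uses $L$ buffers. By Lemma~\ref{lem:stair}, Proposition~\ref{prop:structure} applies with $H=L+1$.

(a) Here $d/n=\frac12+\frac1{2n}$. Take $K=4$ and $q=H+C_1$. Since $a/b>\frac12$, we have $a/b\ge\frac12+\frac1{2b}$. Thus $\frac1{2b}-\frac1{2n}\le\frac1{4b}$, and by~\eqref{eq:ack},
\[
n\le2b\le2A_q(4)\le A_q(5)\le A_{q+2}(3).
\]
Hence $\alpha(n)\le H+C_1+2=L+C_1+3$.

(b) Fix an integer $K\ge\max\{3,4/\varepsilon\}$, and let $n$ be so large that $q=\alpha(n)-4\ge K+1$. Put $Q=A_q(K)$. By~\eqref{eq:ack} we have $A_{q+2}(3)\ge A_1(q+4)\ge K+1$, and so
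\[
n>A_{q+3}(3)\ge A_{q+2}(4)=A_{q+1}(A_{q+2}(3))\ge A_{q+1}(K+1)=A_q(A_{q+1}(K))\ge2^Q.
\]
Suppose that $L\le\alpha(n)-C_1-5$, so that $H+C_1\le q$. Then either $d<n/K$, or $d/n$ lies in an interval $[\frac ab-\frac1{Kb^3},\frac ab]$ with $1\le a\le b\le Q$. The number of such integers $d$ is at most
\[
\frac nK+\sum_{b\le Q}b\Bigl(\frac n{Kb^3}+1\Bigr)\le\frac{3n}K+(\log_2n)^2,
\]
which is at most $\varepsilon n$ for large $n$. Both parts hold with $C'=C_1+5$. \qed

\subsection{Proof of Corollary~\ref{cor:rank}}
Read the support of the matrix as an assignment. A staircase gives a nonsingular triangular submatrix, so Proposition~\ref{prop:structure} applies with $H$ equal to the rank. The computation in part (a) above gives $H\ge\alpha(n)-C_1-2$.

For the upper bound, let $R(n,r)$ be the least $R$ for which there are nonzero vectors $u_1,\dots,u_n,v_1,\dots,v_n\in\mathbb{R}^R$ such that the matrix $(u_i^{\mathsf T}v_j)$ has exactly $r$ zeros in every row and column. Clearly $R(r,r)\le2$, and Reed--Solomon codes give $R(n,r)\le r+1$. The three operations have the following analogues.
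\begin{itemize}
\item Adding an all-one diagonal block of size $r-\rho$ gives $R(2r-\rho,r)\le1+R(r,\rho)$.
\item We have $R(\sum_an_a,r)\le\max_aR(n_a,r)$. Indeed, embed all the systems in one space, and replace $u_i,v_j$ in the $a$-th system by $T_a^{-\mathsf T}u_i,\,T_av_j$, with generic invertible matrices $T_a$. Products within a system are unchanged, and products between systems are nonzero.
\item In the setting of Lemma~\ref{lem:graph}, $R(n,r)\le\sum_aR(n_a,r_a)$. Work in the direct sum and keep each $v_j$ in its own summand. Extend each $u_i$ by zero on the adjacent summands and generically on the remaining ones.
\end{itemize}
So~\eqref{eq:rec} holds for $R$ with $1$ in place of $2$. Lemmas~\ref{lem:closure}, \ref{lem:dense} and~\ref{lem:rational} and Proposition~\ref{prop:dim} were derived from these rules alone. The same proofs, with base value $15$ and an increase of $1$ per level, give $R(n,r)\le\alpha(n)+O(1)$ for $r\le n/2$. Take $r=d-1$. \qed

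\end{document}
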